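# On Robust Counterparts and the Existence of Highly Robust Efficient Solutions to Uncertain Multiobjective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution to an uncertain multiobjective linear program is highly robust efficient if it is efficient in every scenario. Dranichak and Wiecek gave sufficient conditions for such solutions to exist and to form the efficient set of a deterministic multiobjective linear program, called a robust counterpart. We obtain necessary and sufficient conditions under arbitrary compact objective-wise uncertainty. Highly robust efficient solutions exist over every polytope exactly when the convex hull of the cone of improving directions misses the origin. A robust counterpart exists over every polytope exactly when this cone is convex, and it then needs no more objectives than the uncertain problem has. For rational finite or interval uncertainty, both conditions are decidable in polynomial time if the objectives are linearly independent in some scenario, although there may be exponentially many scenarios. In general, deciding either condition is coNP-hard. Over a prescribed polytope, existence is NP-complete already for two objectives and two scenarios.

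*Keywords:* multiple objective programming, highly robust efficiency, objective-wise uncertainty, robust counterpart, computational complexity

## 1. Introduction

A decision that balances several criteria must often be taken before the coefficients of the criteria are known. It is then attractive to choose an alternative that remains efficient whichever coefficients occur. Such an alternative need not exist, and the set of all of them may be disconnected. This paper determines the uncertain linear objectives for which neither difficulty arises, whatever the feasible polytope.

For vectors, $v\leqq w$ and $v<w$ are understood componentwise, while $v\le w$ means that $v\leqq w$ and $v\ne w$. For scalars, $\le$ has its usual meaning. Linear functionals are written as rows, $\mathbf 1$ is the all-ones vector, and sums of sets are Minkowski sums. A cone need not contain the origin. A closed cone $K$ is *acute* if some row is negative on $K\setminus\{0\}$. Polytopes are nonempty and may have any dimension. All solution concepts below commute with translations, so requiring $x\geqq0$ would make no difference.

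A multiobjective linear program (MOLP) has the form $\min_{x\in X}Cx$, where $X\subset\mathbb R^n$ is a polytope. Its *efficient set* $\mathrm E(X,C)$ consists of the points $x\in X$ for which no $y\in X$ satisfies $Cy\le Cx$. An *objective-wise uncertain MOLP* (UMOLP) is a family

$$\Big\{\min_{x\in X}\ Cx\Big\}_{C\in U},\qquad U=U_1\times\cdots\times U_p,\quad p\ge2, \tag{1.1}$$

in which the $k$-th row of $C$ ranges over a nonempty compact set $U_k$. Elements of $U$ are *scenarios*, and elements of $\operatorname{conv}U_1\times\cdots\times\operatorname{conv}U_p$ are *mixed scenarios*.

**Definition 1.1.** The *highly robust efficient* (HRE) set of (1.1) is $H(X):=\bigcap_{C\in U}\mathrm E(X,C)$. A *robust counterpart* (RC) over $X$ is an MOLP $\min_{x\in X}C'x$, with any number of objectives, such that $\mathrm E(X,C')=H(X)$.

Put $D_\le(C):=\{d:Cd\le0\}$ and $D_\leqq(C):=\{d:Cd\leqq0\}$. The *cone of improving directions* of (1.1) and its closed companion are

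$$D:=\bigcup_{C\in U}D_\le(C),\qquad \widehat D:=\bigcup_{C\in U}D_\leqq(C).$$

HRE solutions go back to Bitran (1980), who treats interval coefficients. Ide & Schöbel (2016) compare them with other robustness concepts and reduce polytopal objective-wise uncertainty to its extreme points. Hladík (2012) proves that testing a given point under interval uncertainty is coNP-complete. Goberna et al. (2018) and Rahimi & Soleimani-damaneh (2025) give conditions for highly robust solutions to convex and nonsmooth problems.

The closest work is Dranichak & Wiecek (2019); see also Dranichak (2018). We use the numbering of the manuscript version of that article. For finite $U$, its Theorem 3.16 provides an MOLP whose efficient set lies in $H(X)$ when $\widehat D$ is acute. Theorem 3.17 asserts that an RC exists when $\widehat D$ is polyhedral convex, and Corollary 3.19 derives $H(X)\neq\emptyset$ from either hypothesis. Relaxing acuteness is left as an open problem.

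As worded in that version, the polyhedral statements need an additional assumption. Take $U_1=\{(1,0),(-1,0)\}$ and $U_2=\{(0,1)\}$, the data of the article's first figure. Then $\widehat D$ is a half-plane, but $H([0,1]^2)=\emptyset$, so no RC exists. The statements are valid if $\widehat D$ is also pointed. Our results show that the decisive object is $D$ rather than $\widehat D$.

We make four contributions.

1. An RC exists over every polytope if and only if $D$ is convex. Moreover, $p$ objectives suffice, and this number is best possible. If all scenarios have the same rank, one mixed scenario then serves as an RC for all polytopes (Theorem 3.2, the main result).
2. HRE solutions exist over every polytope if and only if $0\notin\operatorname{conv}D$. Two linear programs then produce one (Theorem 3.1).
3. For rational finite or interval uncertainty, both conditions are decidable in polynomial time whenever $p$ exceeds the dimension spanned by the possible rows by at most a constant (Theorem 3.7). Without this restriction, both are coNP-hard (Proposition 3.8).
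4. Unless P = NP, no polynomial-time exact criterion exists for a single prescribed polytope, even with two objectives and two scenarios (Theorem 3.9).

Section 2 establishes the structure of the cones involved. Section 3 contains the main results, and Section 4 concludes.

## 2. Preliminary Results

Throughout, let

$$P:=U_1\cup\dots\cup U_p,\qquad L:=\{d:cd=0\text{ for all }c\in P\},\qquad r:=n-\dim L.$$

The cones $D$ and $\widehat D$ are invariant under translation by $L$. When studying them, we may therefore restrict all rows to $L^\perp$ and assume that $L=\{0\}$ and $n=r$.

### 2.1. On Efficiency and Improving Directions

We use two classical facts (see Ehrgott 2005). The efficient set of an MOLP over a polytope is nonempty and connected. Also, $x\in\mathrm E(X,C)$ if and only if $x$ minimizes $\lambda^TCx$ over $X$ for some $\lambda>0$ (Isermann 1974).

Let $T_X(x)$ be the cone of feasible directions of $X$ at $x$. A polytope has finitely many such cones, all polyhedral. As in Theorem 3.4 of Dranichak & Wiecek (2019), the definitions give

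$$x\in H(X)\iff T_X(x)\cap D=\emptyset. \tag{2.1}$$

Define $\ell_k(d):=\min_{c\in U_k}cd$ and $\ell:=(\ell_1,\dots,\ell_p)^T$. Each $\ell_k$ is continuous, concave and positively homogeneous. Put $Z:=\{d:\ell(d)=0\}$. The next lemma rests on the row-by-row minimization that also underlies the reductions of Bitran (1980) and Ide & Schöbel (2016).

**Lemma 2.1.**

*(i) We have $D=\{d:\ell(d)\le0\}$ and $\widehat D=\{d:\ell(d)\leqq0\}$. Thus $\widehat D$ is closed and is the disjoint union of $D$ and $Z$.*

*(ii) Every mixed scenario $C$ satisfies $D_\le(C)\subseteq D$ and $D_\leqq(C)\subseteq\widehat D$.*

*(iii) A vector $d\in\widehat D$ lies in $D$ if and only if $cd<0$ for some $c\in P$.*

*(iv) Every $d\in Z$ lies in the kernel of a scenario. If $d\in Z\setminus L$, then $-d\in D$.*

*Proof.* For each $d$, we have $\ell(d)\leqq Cd$ for all mixed scenarios. Equality holds for some scenario because the rows are chosen independently. This proves (i)–(iii) and the first part of (iv). If $d\in Z\setminus L$, then all rows in $P$ are nonnegative at $d$ and one is positive, so $\ell(-d)\le0$. □

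### 2.2. On the Kernels of Scenarios

If no direction is improving together with its opposite, then the scenarios can lose rank in only one direction.

**Lemma 2.2.** *Suppose $D\cap(-D)=\emptyset$. Then $r\le p$, and one of the following holds.*

*(i) $Z=L$, and every mixed scenario has kernel $L$.*

*(ii) $Z=L+\{te:t\ge0\}$ for some $e\notin L$. Every scenario has kernel $L$ or $L+\mathbb Re$, and both kernels occur.*

*Proof.* Let $d,e\in Z\setminus L$, and choose scenarios with $Cd=0$ and $C'e=0$. Select a basis of $\operatorname{span}P$ from $P$, and let $\sigma$ be its sum. Then $\sigma d>0$ and $\sigma e>0$, so $f:=td-e$ satisfies $\sigma f=0$ for some $t>0$. Since

$$Cf=-Ce\leqq0,\qquad C'(-f)=-tC'd\leqq0,$$

both $f$ and $-f$ lie in $\widehat D$. If $f\notin L$, then the basis rows take both signs at $f$, and Lemma 2.1(iii) gives $\pm f\in D$. This is excluded, so $e\in td+L$. Hence $Z$ has one of the two stated forms.

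If $d$ is in the kernel of a mixed scenario, then $\pm d\in\widehat D$, and thus $d\in Z\cup(-Z)$. This determines the possible kernels. In case (ii), one scenario annihilates $e$ by Lemma 2.1(iv), and another does not because $e\notin L$. In both cases some scenario has kernel $L$, so $r\le p$. □

We call $U$ *essentially acute* if $\widehat D\cap L^\perp$ is acute.

**Lemma 2.3.** *The set $U$ is essentially acute if and only if $0\notin\operatorname{conv}D$ and $Z=L$.*

*Proof.* Assume $L=\{0\}$. If $\widehat D$ is acute, then $0\notin\operatorname{conv}D$, and $Z=\{0\}$ by Lemma 2.1(iv). Conversely, if $Z=\{0\}$, then the unit vectors of $D$ form a compact set. Its convex hull is compact and misses the origin, so strict separation gives a row that is negative on $D=\widehat D\setminus\{0\}$. □

### 2.3. On Convex Hulls of Reverse Convex Sets

The following lemma belongs to the theory of basic solutions in reverse convex programming (Ueing 1972; Hillestad & Jacobsen 1980). Related polyhedrality results are due to Sen & Sherali (1987) and Lawrence & Soltan (2009). We prove the form that we need.

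**Lemma 2.4.** *Let $f_1,\dots,f_q$ be finite concave functions on an $m$-dimensional affine space, and let $F:=\{v:f_k(v)\le0\text{ for all }k\}$ be nonempty and bounded. For an extreme point $v$ of $\operatorname{conv}F$, put $A:=\{k:f_k(v)=0\}$. Then $|A|\ge m$, and $v$ is the only point $y\in\operatorname{conv}F$ with $f_k(y)\ge0$ for all $k\in A$. In particular, $\operatorname{conv}F$ is a polytope.*

*Proof.* If $|A|<m$, choose a supergradient at $v$ of each $f_k$, $k\in A$, and a direction $d\neq0$ orthogonal to all of them. Then $v\pm td\in F$ for small $t>0$, contrary to extremality.

Suppose $y\ne v$ has the stated property, and put $v':=v+t(v-y)$ with $t>0$ small. Concavity gives

$$0=(1+t)f_k(v)\ge f_k(v')+tf_k(y)\qquad(k\in A).$$

The other inequalities remain strict at $v'$. Hence $v'\in F$, and $v$ lies strictly between $v'$ and $y$, a contradiction. Thus $A$ determines $v$, and the compact set $\operatorname{conv}F$ has finitely many extreme points. □

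Adding the inequalities $\pm d_i\le1$ and then taking the generated cone shows that

$$\operatorname{conv}\{d:\ell_k(d)\le0\text{ for all }k\in J\}\ \text{ is polyhedral for every }J\subseteq\{1,\dots,p\}. \tag{2.2}$$

## 3. Regarding Existence and Robust Counterparts

We first characterize the existence of HRE solutions and then the existence of an RC. The last two subsections concern the cost of recognizing these properties.

### 3.1. Existence and a Lower Bound Set

By (2.1), the set $H_0(X):=\{x\in X:T_X(x)\cap\operatorname{conv}D=\emptyset\}$ is contained in $H(X)$. When $U$ is finite and $\widehat D$ is acute, it is the lower bound set of Dranichak & Wiecek (2019, Theorem 3.16).

**Theorem 3.1.** *For the UMOLP (1.1), the following are equivalent.*

*(i) $H(X)\ne\emptyset$ for every polytope $X$.*

*(ii) $0\notin\operatorname{conv}D$.*

*(iii) There are rows $w_1,w_2$ such that every $d\in D$ satisfies either $w_1d<0$, or $w_1d=0$ and $w_2d<0$.*

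*(iv) For every polytope $X$, the set $H_0(X)$ is the efficient set of an MOLP over $X$.*

*Under (iii), every minimizer of $w_2x$ over $\operatorname{argmin}_{x\in X}w_1x$ is HRE. If all scenarios have the same rank, then (i)–(iv) are also equivalent to essential acuteness.*

*Proof.* (i) ⇒ (ii). We use a cycle of improvements, an idea familiar from social choice (cf. Schofield 1978). Suppose $d_1+\dots+d_m=0$ with all $d_j\in D$. Put $v_j:=d_1+\dots+d_j$, so that $v_m=v_0=0$, and let $X:=\operatorname{conv}\{v_0,\dots,v_{m-1}\}$. Write any $x\in X$ as a convex combination $\sum_j\alpha_jv_j$, and choose $j$ with $\alpha_j>0$. Moving this weight to $v_{j+1}$ shows that $x+\alpha_jd_{j+1}\in X$. Hence $H(X)=\emptyset$. Note that $\dim X\le m-1$.

(ii) ⇒ (iii). Assume $L=\{0\}$. Condition (ii) gives $D\cap(-D)=\emptyset$, so Lemma 2.2 applies. If $Z=\{0\}$, Lemma 2.3 provides a row that is negative on all of $D$. Otherwise $Z$ is a ray generated by some $e\ne0$. Define

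$$J:=\{k:ce=0\text{ for all }c\in U_k\},\qquad G:=\{d:\ell_k(d)\le0\text{ for all }k\in J\}.$$

Then $G$ contains $D$ and $\mathbb Re$. There is at least one index $k\notin J$, and for each such $k$ some $c\in U_k$ has $ce>0$. Therefore

$$g\in G\quad\Longrightarrow\quad g-te\in D\ \text{ for all large }t. \tag{3.1}$$

By (2.2), $\operatorname{conv}G$ is a polyhedral cone. Let $M$ be its lineality space, which contains $e$. Choose $w_1$ that vanishes on $M$ and is negative on $\operatorname{conv}G\setminus M$. Applying $w_1$ to convex combinations shows that $M=\operatorname{conv}(G\cap M)$. It remains to find a row that is negative on $D\cap M$.

By (ii) and separation within $M$, there is a nonzero linear functional $\phi$ on $M$ that is nonpositive on $D\cap M$. As $-e\in D\cap M$, we have $\phi e\ge0$. If $\phi e=0$, then (3.1) makes $\phi$ nonpositive on $G\cap M$, hence on the subspace $M$. This is impossible, so $\phi e>0$. Consequently,

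$$(D\cap M)\cup\{0\}=\{d\in\widehat D\cap M:\phi d\le0\}$$

is closed. The convex hull of its unit vectors is compact and misses the origin. Strict separation gives $w_2$.

(iii) ⇒ (i). A point that minimizes first $w_1$ and then $w_2$ over $X$ has no feasible direction in $D$.

(ii) ⇒ (iv). From each of the finitely many cones $T_X(x)$ that meet $\operatorname{conv}D$, choose one vector of the intersection. These vectors generate a pointed polyhedral cone $K$ with $K\setminus\{0\}\subseteq\operatorname{conv}D$. Write $K=D_\leqq(\widetilde C)$. Pointedness gives $D_\le(\widetilde C)=K\setminus\{0\}$. Thus $T_X(x)$ meets $D_\le(\widetilde C)$ exactly when it meets $\operatorname{conv}D$, and $\mathrm E(X,\widetilde C)=H_0(X)$.

Finally, (iv) implies (i) because efficient sets are nonempty. The statement about equal ranks follows from Lemmas 2.2 and 2.3. □

### 3.2. Characterization of Robust Counterparts

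An efficient set is nonempty and connected, so these two properties of $H(X)$ are necessary for an RC. The main theorem shows that they are also sufficient when they are required over all polytopes of dimension at most two.

**Theorem 3.2.** *For the UMOLP (1.1), the following are equivalent.*

*(i) $D$ is convex.*

*(ii) $D\cap(-D)=\emptyset$, and $D\subseteq D_\leqq(\overline C)$ for some mixed scenario $\overline C$.*

*(iii) Over every polytope there is an RC with $p$ objectives.*

*(iv) Over every polytope there is an RC.*

*(v) $H(X)$ is nonempty and connected for every polytope $X$ of dimension at most two.*

*Under (ii), let $w\in P$ be a row that does not vanish identically on $\ker\overline C$, or let $w=0$ if there is none. Then*

$$D=D_\le(\overline C)\cup\{d\in\ker\overline C:wd<0\}. \tag{3.2}$$

*For each polytope $X$ and all sufficiently small $\varepsilon>0$, an RC over $X$ has the cost matrix*

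$$C_\varepsilon:=\overline C+\mathbf 1\big(\varepsilon\mathbf 1^T\overline C+\varepsilon^2w\big). \tag{3.3}$$

*If, in addition, all scenarios have the same rank, then $H(X)=\mathrm E(X,\overline C)$ for every polytope $X$.*

*Proof.* (i) ⇒ (ii). Since $0\notin D$, convexity gives $D\cap(-D)=\emptyset$. If $D$ is empty, any scenario will do. Otherwise, let $B$ be the convex hull of a nonempty finite subset of $D$. Then $B\subseteq D$, and the minimax theorem yields

$$\min_{c\in\operatorname{conv}U_k}\ \max_{d\in B}\ cd=\max_{d\in B}\ \ell_k(d)\le0.$$

Thus the compact sets $\{c\in\operatorname{conv}U_k:cd\le0\}$, $d\in D$, have the finite intersection property. Take a common element as the $k$-th row of $\overline C$.

(ii) ⇒ (3.2). We have $D_\le(\overline C)\subseteq D\subseteq D_\leqq(\overline C)$, so only $D\cap\ker\overline C$ has to be determined. By Lemma 2.1,

$$D\cap\ker\overline C=\{d\in\ker\overline C:cd<0\text{ for some }c\in P\}.$$

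If $w=0$, this set is empty. Otherwise it contains the open half-space $\{wd<0\}$ of $\ker\overline C$. It misses the opposite open half-space because $D\cap(-D)=\emptyset$. Being open in $\ker\overline C$, it also misses the boundary hyperplane. This proves (3.2).

If all scenarios have the same rank, then $\ker\overline C=L$ by Lemma 2.2. Hence $w=0$ and $D=D_\le(\overline C)$, which proves the last assertion.

(ii) ⇒ (iii). Fix $X$. Since it has finitely many cones of feasible directions, it suffices to treat one cone $T=T_X(x)$ for all small $\varepsilon$.

Suppose first that $x\notin H(X)$, and take $d\in T\cap D$. By (3.2), either $\overline Cd\leqq0$ and $\mathbf 1^T\overline Cd<0$, or $\overline Cd=0$ and $wd<0$. In both cases $C_\varepsilon d<0$ for small $\varepsilon$, so $x\notin\mathrm E(X,C_\varepsilon)$.

Suppose next that $x\in H(X)$. Then $x\in\mathrm E(X,\overline C)$, so there is $\lambda>0$ with $\mathbf 1^T\lambda=1$ such that $\lambda^T\overline C$ is nonnegative on $T$. By (3.2), $w$ is nonnegative on $T\cap\ker\overline C$. Farkas' lemma gives $\mu\in\mathbb R^p$ such that $w+\mu^T\overline C$ is nonnegative on $T$. Put

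$$\alpha:=1+p\varepsilon-\varepsilon^2\mathbf 1^T\mu,\qquad \nu:=\alpha\lambda-\varepsilon\mathbf 1+\varepsilon^2\mu.$$

Then $\mathbf 1^T\nu=1$, and for small $\varepsilon$ we have $\alpha>0$ and $\nu>0$. Moreover,

$$\nu^TC_\varepsilon=\alpha\lambda^T\overline C+\varepsilon^2\big(w+\mu^T\overline C\big)$$

is nonnegative on $T$. Hence $x\in\mathrm E(X,C_\varepsilon)$.

The implications (iii) ⇒ (iv) ⇒ (v) are immediate from Section 2.1.

(v) ⇒ (i). The cycle construction in Theorem 3.1 shows that no two or three vectors of $D$ sum to zero. Suppose that $d_1,d_2\in D$ but $f:=d_1+d_2\notin D$. Then $d_1$ and $d_2$ are linearly independent, and $-f\notin D$. Also $f\notin L$, since otherwise $-d_1=d_2-f\in D$. Lemma 2.1(iv) now excludes both $f\in Z$ and $-f\in Z$. Thus neither $f$ nor $-f$ belongs to the closed cone $\widehat D$.

Choose $0<\delta<1$ so that $\pm f+\tau(d_1-d_2)\notin\widehat D$ whenever $|\tau|\le\delta$. Consider the parallelogram

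$$X:=\{sf+t(d_1-d_2):\ |t|\le\delta\min\{s,1-s\}\}.$$

Its vertices $0$ and $f$ are HRE by the choice of $\delta$. In the coordinates $(s,t)$, we have $d_1=(\tfrac12,\tfrac12)$ and $d_2=(\tfrac12,-\tfrac12)$. At a point of $X$ with $s=\tfrac12$, the direction $d_1$ is feasible if $t\le0$, and $d_2$ is feasible if $t\ge0$. Hence $H(X)$ misses the line $s=\tfrac12$ and has points on both sides of it. This contradicts (v). □

**Remark 3.3.**

(i) If $\widehat D$ is convex and pointed, then $D=\widehat D\setminus\{0\}$ is convex and all scenarios have rank $n$. Theorem 3.2 therefore contains the pointed form of Dranichak & Wiecek's Theorem 3.17. More generally, it applies whenever $D=D_\le(C')$ for some matrix $C'$, which is the identity their proof uses.

(ii) The number $p$ cannot be lowered. Let $U$ consist of the $p\times p$ identity matrix, and let
$$X=\Big\{x\in[-1,1]^p:x_k+\sum_jx_j\ge0,\ k=1,\dots,p\Big\}.$$
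The $p$ facets through the origin are efficient, while interior points are not. By Isermann's theorem, the row space of any RC contains the normals of these facets, which are linearly independent.

(iii) Auxiliary variables do not enlarge the class. If every $H(X)$ is a linear image of the efficient set of some MOLP, then condition (v) holds.

**Example 3.4.**

(a) Let $U_1=\{(1,0),(1,1)\}$ and $U_2=\{(-1,0),(-1,1)\}$. Then $D=\{d\ne0:|d_1|\le-d_2\}$ is convex, so an RC always exists. However, $\widehat D=D\cup\{(0,t)^T:t\ge0\}$ is neither convex nor acute, so neither earlier hypothesis applies.

(b) Let $U_1=\{(1,0)\}$ and $U_2=\{(1,0),(0,1)\}$. Then $D=\{d_1<0\}\cup\{d_1=0,\ d_2<0\}$ is convex. No single row is negative on $D$, so Theorem 3.1(iii) needs two rows. Also, the RC must depend on $X$. A matrix $C'$ valid for all segments would satisfy $D_\le(C')=D$, and then $\operatorname{cl}D\setminus D$ would be the subspace $\ker C'$, whereas it is a ray.

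### 3.3. Recognition of the Two Conditions

The acuteness tests of Dranichak & Wiecek (2019, Section 3.3) involve the cones of all $\prod_k|U_k|$ scenarios. We avoid this enumeration. The closest precedent we know comes from linear complementarity, where the matrices are square and each vector has two alternatives. There, a common interior point of all complementary cones is characterized through hidden Minkowski matrices (Pang & Chandrasekaran 1985; Morris & Lawrence 1988). Our method is different and also handles dependent objectives and changes of rank.

In this subsection, each $U_k$ is given as a sum $Q_{k1}+\dots+Q_{km_k}$ of finite lists of rational rows. This covers explicit finite sets. It also covers intervals, since the vertex set of a box has this form and defines the same function $\ell_k$ as the box. A *restriction* of $U$ replaces the lists by nonempty sublists. Let $N$ be the encoding length of the input, and put

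$$\kappa:=\max\{0,p-r\}.$$

The subspace $L$ is computable in polynomial time, because $\operatorname{span}U_k$ is spanned by one element of $U_k$ and the differences within its lists.

We use two published results.

- A finite union of open convex sets is homotopy equivalent to its *nerve*, the simplicial complex of subfamilies with a common point (Hatcher 2002, Corollary 4G.3).
- For a rational polyhedron with a given bound on the encoding length of each defining inequality, a separation oracle permits feasibility testing and linear optimization in oracle-polynomial time (Grötschel et al. 1988, Theorem 6.4.9).

Say that a row $w$ *passes* if it is negative on $\widehat D\setminus\{0\}$.

**Lemma 3.5.** *If $n\le p$, then whether a rational row $w$ passes can be decided in time polynomial in $N$, the encoding length of $w$, and $(p+1)^{p-n+2}$.*

*Proof.* The case $n\le1$ is settled by inspection. Otherwise, consider the open convex cones

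$$O_0:=\{d:wd<0\},\qquad O_k:=\{d:\ell_k(d)>0\}\quad(k=1,\dots,p).$$

None contains the origin, and $w$ passes exactly when their union $O$ contains the unit sphere. The set $O$ deformation retracts onto its intersection with the sphere. A proper open subset of the sphere is a manifold without compact components, so its homology in degree $n-1$ vanishes (Hatcher 2002, Proposition 3.29). Hence $w$ passes if and only if the nerve of $O_0,\dots,O_p$ has nonzero homology in degree $n-1$ over $\mathbb Z_2$.

This homology group depends only on faces with $n-1$, $n$ or $n+1$ vertices. There are at most $3(p+1)^{p-n+2}$ candidates. Each is tested by a linear program of polynomial size, using the inequalities $wd\le-1$ and $\sum_i\min_{q\in Q_{ki}}qd\ge1$ that correspond to its vertices. Gaussian elimination then gives the homology. □

**Proposition 3.6.** *Essential acuteness can be decided in time $N^{O(\kappa+1)}$. When it holds, one can compute within the same bound a finite set $\Gamma$ of nonzero generators of $K:=\operatorname{conv}(\widehat D\cap L^\perp)$, and*

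$$\operatorname{conv}D=(K\setminus\{0\})+L. \tag{3.4}$$

*Proof.* Formula (3.4) follows from Lemma 2.3. If $r>p$, essential acuteness fails by Lemmas 2.2 and 2.3. Otherwise, pass to coordinates on $L^\perp$, so that $n=r$ and $p-n=\kappa$.

Let $\mathcal V$ be the set of nonzero vertices of the polytopes $D_\leqq(C)\cap[-1,1]^n$, $C\in U$. Its elements have polynomial encoding length and generate $K$. A row passes exactly when it is negative on $\mathcal V$. We never list $\mathcal V$.

*Finding a violated inequality.* Suppose $w$ does not pass. Using Lemma 3.5, replace the lists one at a time by singletons so that $w$ still does not pass for the restriction. This ends with one scenario $C$. The face of $D_\leqq(C)\cap[-1,1]^n$ maximizing $w$ contains a nonzero point. Linear programming finds a nonzero vertex $g$ of that face, and $g\in\mathcal V$ satisfies $wg\ge0$.

*Deciding acuteness.* Acuteness is equivalent to the nonemptiness of $\Omega:=\{w:wg\le-1\text{ for all }g\in\mathcal V\}$. Run the oracle feasibility algorithm on $\Omega$, and stop if a queried row passes. Every other query is answered by the violated inequality just found. We obtain either a passing row $w_0$ or the conclusion that $\Omega=\emptyset$.

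*Separating from $K$.* Let $W:=\{w:wg\le0\text{ for all }g\in\mathcal V\}$. Given rational $w$, the size bound on $\mathcal V$ supplies $\delta>0$ of polynomial length such that $wg>0$ implies $(w+\delta w_0)g>0$ for $g\in\mathcal V$. If $w+\delta w_0$ passes, then $w\in W$. If it does not, we find $g\in\mathcal V$ with $wg\ge-\delta w_0g>0$. This is a separation oracle for $W$. Since $K=\{d:wd\le0\text{ for all }w\in W\}$, maximizing $wd$ over $W\cap[-1,1]^n$ gives a separation oracle for $K$.

*Computing generators.* For each $A\subseteq\{1,\dots,p\}$ with $|A|\ge n-1$, find a point of the polyhedron

$$\{d\in K:\ w_0d=-1,\ \ell_k(d)\ge0\text{ for all }k\in A\}$$

if it is nonempty. A violated constraint $\ell_k(d)\ge0$ is separated by a row attaining $\ell_k(d)$. There are at most $(p+1)^{\kappa+1}$ sets $A$. By Lemma 2.4 applied in the hyperplane $w_0d=-1$, the points found include all extreme points of $K\cap\{w_0d=-1\}$. They therefore generate $K$. □

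The exact conditions allow $U$ not to be essentially acute. In that case, Lemma 2.2 lets us cover $U$ by a few restrictions that are.

**Theorem 3.7.** *For the input model above, the conditions of Theorems 3.1 and 3.2 can each be decided in time $N^{O(\kappa+1)}$. When they hold, the rows $w_1,w_2$ and the pair $\overline C,w$, respectively, can be computed within the same bound. In particular, the time is polynomial if some scenario has linearly independent rows.*

*Proof.* We first decide whether

$$0\notin\operatorname{conv}D. \tag{3.5}$$

Every restriction inherits (3.5). Steps 1–3 succeed whenever (3.5) holds, and the algorithm rejects if any of their searches or checks fails.

*Step 1.* Check that $r\le p$, and pass to coordinates in which $L=\{0\}$ and $n=r$. Apply Proposition 3.6. If $U$ is essentially acute, keep its generators $\Gamma$, put $\Gamma_0:=\emptyset$ and $e:=0$, and go to Step 4.

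*Step 2.* Under (3.5), Lemma 2.2 shows that the rows of every restriction span at least $n-1$ dimensions. We check this for each restriction encountered. Proposition 3.6 then applies to it with $\kappa$ increased by at most one. Together with a rank computation, this decides whether its closed cone $\widehat D$ is acute.

Under (3.5), Lemmas 2.1(iv) and 2.3 show that this cone fails to be acute exactly when the restriction contains a scenario with nonzero kernel. We can therefore shrink the lists one at a time to singletons while preserving the failure. By Lemma 2.2, the kernel of the resulting scenario is a line spanned by a vector $e$ with $\ell(e)=0$. Compute such an $e$.

*Step 3.* Return to the original lists. Let $U^0$ be the restriction that keeps, in every list, the minimizers of $q\mapsto qe$. For each list and each element $q$ that is not a minimizer, form another restriction of $U$ by replacing only that list with $\{q\}$. These at most $N+1$ restrictions cover $U$.

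Since $\ell(e)=0$, the scenarios of $U^0$ annihilate $e$, and those of the other restrictions do not. Under (3.5), their kernels are thus $\mathbb Re$ and $\{0\}$, respectively. By Theorem 3.1, every one of these restrictions is essentially acute. Check this, and check that their common kernels are as stated. Let $\Gamma_0$ be the generators obtained for $U^0$, and let $\Gamma$ be the union of all the generator sets, including $\Gamma_0$.

*Step 4.* At this point (3.4) gives two facts, whether or not (3.5) holds.

- Both $\Gamma$ and $\Gamma_0+\mathbb Re$ are contained in $\operatorname{conv}D$.
- Every $d\in D$ is a nontrivial nonnegative combination of $\Gamma$, or such a combination of $\Gamma_0$ plus a multiple of $e$.

Consider the linear system

$$w_1e=0,\qquad w_1g\le0,\ \ w_2g\le-1\quad(g\in\Gamma),\qquad w_1g\le-1\quad(g\in\Gamma_0).$$

By the second fact, any solution satisfies Theorem 3.1(iii). If there is no solution, Farkas' lemma gives a relation $\sum_{g\in\Gamma}\alpha_gg+te=0$ with nonnegative coefficients $\alpha_g$. In this relation, either $t=0$ and some $\alpha_g$ is positive, or $\alpha_g>0$ for some $g\in\Gamma_0$. By the first fact, $0\in\operatorname{conv}D$. This decides (3.5).

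*Step 5.* Convexity of $D$ requires (3.5). Given (3.5), Theorem 3.2(ii) asks for a row $\bar c_k\in\operatorname{conv}U_k$ that is nonpositive on $D$, for each $k$. By the two facts, this means that $\bar c_kg\le0$ for all $g\in\Gamma$ and, if $\Gamma_0\ne\emptyset$, that $\bar c_ke=0$. Since $\operatorname{conv}U_k=\sum_i\operatorname{conv}Q_{ki}$, these are linear feasibility problems. Finally, $w$ is found by computing minimizing rows for $\ell_k(\pm b)$, with $b$ ranging over a basis of $\ker\overline C$. □

Some restriction such as a bound on $\kappa$ is necessary unless P = NP.

**Proposition 3.8.** *For explicitly listed sets $U_k$, it is coNP-hard to decide whether $0\notin\operatorname{conv}D$, and it is coNP-hard to decide whether $D$ is convex.*

*Proof.* The NP-complete problem Set Splitting asks whether some vector in $\{-1,1\}^n$ takes both signs on every member of a given family of subsets of $\{1,\dots,n\}$ (Garey & Johnson 1979). We may assume that the family and its members are nonempty. Let $u_i$ be the $i$-th unit row.

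For all $i\ne j$ and $s=\pm1$, introduce an objective with uncertainty set $\{su_i-u_j,\ su_i+u_j\}$. These objectives force $|d_1|=\dots=|d_n|$ on $\widehat D$. For each member $S$ of the family, add two objectives with sets $\{u_i:i\in S\}$ and $\{-u_i:i\in S\}$. Then $D$ consists of the positive multiples of the splitting vectors. If there are none, $D=\emptyset$ satisfies both conditions. Otherwise $D$ contains two opposite vectors and satisfies neither. □

### 3.4. Discussion of a Prescribed Feasible Set

Theorems 3.1 and 3.2, like the results they extend, impose conditions on the objectives alone. One might hope for a tractable exact criterion that also uses $X$. The next theorem shows that there is none unless P = NP. Its proof starts from the Klee–Minty cube, all of whose vertices appear in a suitable planar projection (Gärtner et al. 2013).

**Theorem 3.9.** *Let $X$ be given by rational inequalities, and consider rational UMOLPs with two objectives and two scenarios that differ in one coefficient. Deciding whether $H(X)\ne\emptyset$ is NP-complete. Deciding whether an RC exists over $X$ is coNP-hard.*

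*Proof.* If $x$ is HRE, then so is every vertex $v$ of the smallest face containing $x$, because $T_X(v)\subseteq T_X(x)$. Efficiency of a vertex in each scenario can be checked by linear programming. Hence the first problem is in NP.

Take a formula in conjunctive normal form with variables $v_1,\dots,v_m$ and at least two literals per clause. Put $x_0:=0$ and

$$a_i:=x_i-\tfrac14x_{i-1},\qquad b_i:=1-x_i-\tfrac14x_{i-1},\qquad \rho_i:=16^{\,i-m}.$$

Associate $a_i$ with the literal $v_i$ and $b_i$ with $\neg v_i$. Let $X$ consist of the points $(x,y,z)$ that satisfy

$$0\le y_i\le a_i,\quad y_i\le b_i\quad(i=1,\dots,m),\qquad z=\tfrac14\sum_i\rho_iy_i,$$

and for which the quantities associated with the literals of each clause sum to at least $\tfrac12$. On $X$ we have $0\le x_i\le1$ and $a_i+b_i\ge\tfrac12$. The point with all $x_i=\tfrac12$, $y=0$ and $z=0$ is feasible, so $X$ is a polytope.

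With $h(x):=\sum_i\rho_ia_i$, take the objectives

$$\big(-x_m,\ h(x)+\xi z\big),\qquad \xi\in\{-1,1\}.$$

The identity $a_ib_i=a_i-x_i^2+x_{i-1}^2/16$ telescopes to

$$h(x)=x_m^2+\sum_i\rho_ia_ib_i.$$

Since $\max\{a_i,b_i\}\ge\tfrac14$, we have $a_ib_i\ge y_i/4$. Hence, in both scenarios,

$$h(x)+\xi z\ge x_m^2\quad\text{on }X. \tag{3.6}$$

Efficiency for $\xi=1$ forces $y=0$, while efficiency for $\xi=-1$ forces $y_i=\min\{a_i,b_i\}$. Thus every HRE point has $a_ib_i=0$ for all $i$.

Conversely, a feasible point with all $a_ib_i=0$ has the objective vector $(-x_m,x_m^2)$ in both scenarios. A feasible point that is no worse has $x_m'\ge x_m\ge0$ and, by (3.6), $(x'_m)^2\le x_m^2$. It therefore has the same objective vector. Hence the original point is HRE.

When $a_ib_i=0$, one factor vanishes and the other is at least $\tfrac12$. The choice of the vanishing factors determines the point recursively. Declaring $v_i$ true when $b_i=0$ thus gives a bijection between $H(X)$ and the satisfying assignments. This proves NP-hardness.

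The finite set $H(X)$ is the efficient set of an MOLP exactly when it is a singleton. Necessity follows from nonemptiness and connectedness. For sufficiency, the single point is a vertex and hence the unique minimizer of a linear function.

Finally, given a formula, add a new variable $v_{m+1}$ to every clause and append the clauses $\neg v_{m+1}\vee v_i$ for $i\le m$. The new formula has exactly one more satisfying assignment than the old one. Its UMOLP therefore has an RC if and only if the old formula is unsatisfiable. □

By Lemma 2.1, the theorem remains true when the one uncertain coefficient ranges over an interval.

## 4. Conclusion

Under compact objective-wise uncertainty, two properties of the cone of improving directions determine what can be guaranteed over all polytopes. HRE solutions always exist precisely when its convex hull misses the origin. An RC always exists precisely when the cone is convex, and a small perturbation of one mixed scenario then provides it. For finite and interval data, both properties are recognizable in polynomial time when $\kappa$ is bounded. The corresponding questions for one prescribed polytope are hard even with a single uncertain coefficient.

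Two questions remain. The exponent in Theorem 3.7 grows with $\kappa$, and we do not know whether a bound of the form $f(\kappa)N^{O(1)}$ is possible. In addition, the proofs rely on the independence of the rows, so uncertainty that couples different objectives calls for other arguments.

## References

Bitran, G. (1980). Linear multiple objective problems with interval coefficients. *Management Science*, 26, 694–706.

Dranichak, G. (2018). Ph.D. dissertation, Mathematical Sciences, Clemson University. All Dissertations, no. 2154.

Dranichak, G., & Wiecek, M. (2019). On highly robust efficient solutions to uncertain multiobjective linear programs. *European Journal of Operational Research*, 273, 20–30.

Ehrgott, M. (2005). *Multicriteria Optimization* (2nd ed.). Springer.

Garey, M., & Johnson, D. (1979). *Computers and Intractability*. Freeman.

Gärtner, B., Helbling, C., Ota, Y., & Takahashi, T. (2013). Large shadows from sparse inequalities. arXiv:1308.2495.

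Goberna, M., Jeyakumar, V., Li, G., & Vicente-Pérez, J. (2018). Guaranteeing highly robust weakly efficient solutions for uncertain multi-objective convex programs. *European Journal of Operational Research*, 270, 40–50.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.

Hillestad, R., & Jacobsen, S. (1980). Reverse convex programming. *Applied Mathematics and Optimization*, 6, 63–78.

Hladík, M. (2012). Complexity of necessary efficiency in interval linear programming and multiobjective linear programming. *Optimization Letters*, 6, 893–899.

Ide, J., & Schöbel, A. (2016). Robustness for uncertain multi-objective optimization: A survey and analysis of different concepts. *OR Spectrum*, 38, 235–271.

Isermann, H. (1974). Proper efficiency and the linear vector maximum problem. *Operations Research*, 22, 189–191.

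Lawrence, J., & Soltan, V. (2009). The intersection of convex transversals is a convex polytope. *Beiträge zur Algebra und Geometrie*, 50, 283–294.

Morris, W., & Lawrence, J. (1988). Geometric properties of hidden Minkowski matrices. *SIAM Journal on Matrix Analysis and Applications*, 10, 229–232.

Pang, J.-S., & Chandrasekaran, R. (1985). Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Mathematical Programming Study*, 25, 13–27.

Rahimi, M., & Soleimani-damaneh, M. (2025). Characterization of highly robust solutions in multi-objective programming in Banach spaces. arXiv:2501.06640.

Schofield, N. (1978). Instability of simple dynamic games. *Review of Economic Studies*, 45, 575–594.

Sen, S., & Sherali, H. (1987). Nondifferentiable reverse convex programs and facetial convexity cuts via a disjunctive characterization. *Mathematical Programming*, 37, 169–183.

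Ueing, U. (1972). A combinatorial method to compute a global solution of certain non-convex optimization problems. In F. Lootsma (Ed.), *Numerical Methods for Non-linear Optimization* (pp. 223–230). Academic Press.
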